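# Optimal drift estimation in a randomly sampled regression model with fractional Poisson noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the best possible accuracy for the drift in a regression model whose noise is a fractional Poisson process with stationary increments. The Hurst parameter $H\in(1/2,1)$ and the intensity are known, and the data are recorded without measurement error at $N$ known times in a bounded interval. For a polynomial trend of degree $p$, sampled at regular, jittered or exponential renewal times, we prove local asymptotic normality at the rate $N^{3(p-H)}$ and construct an efficient estimator. The asymptotic information is explicit and is the same for the three schemes. Under fractional Brownian noise, which has the same covariance, no consistent estimator exists. In the increment model of Araya, Bahamonde, Fermín, Roa and Torres, least squares has an error of order $N^{-1}$. We show that the optimal error there is of order $N^{-(7-3H)}$ for regular times, and is $N^{-(1+o(1))N}$ for their two random schemes.

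**Key words**: fractional Poisson process, long memory, random times, regression model, local asymptotic normality.

## 1 Introduction

Long memory data are often collected at irregular times. To study the effect on trend estimation, Araya et al. [1] considered the model
$$Y_{\tau_i}=a\tau_i+Z_{\tau_i}-Z_{\tau_{i-1}},\qquad i=1,\dots,N,\tag{1}$$
where $Z$ is a fractional Brownian motion and the $\tau_i$ are jittered or renewal times with mean spacing $1/N$. They proved that least squares is consistent; see also [2], and [18] for the limit distribution under Brownian noise. In Remark 1 of [1] they point out that their results carry over to other noises with the same covariance, among them the fractional Poisson process. We ask how well $a$ can be estimated under this noise when all estimators are allowed.

Optimality under long memory is well understood for Gaussian noise [4, 19], and Hallin et al. [12] proved local asymptotic normality for regression with fractional ARIMA errors. The closest result in spirit is that of Čoupek, Kříž and Maslowski [7], who showed that a drift can be estimated consistently on a bounded interval under Rosenblatt noise; see [6] for Hermite noise. Least squares type estimators under fractional Poisson noise were studied in [3]. We know of no earlier optimal rate for this noise.

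We use the process with stationary increments [22, 16],
$$Z_t=\int_{\mathbb R}\big[(t-s)_+^{d}-(-s)_+^{d}\big]\,(\Pi(ds)-\lambda\,ds),\qquad d=H-\tfrac12\in(0,\tfrac12),\tag{2}$$
where $\Pi$ is a Poisson process of intensity $\lambda$. Its covariance is a multiple of that of fractional Brownian motion. Along with (1), we study
$$X_i=a\,g(\tau_i)+Z_{\tau_i},\qquad i=1,\dots,N.\tag{3}$$
Here $g$ is a known monic polynomial of degree $p\ge1$ with $g(0)=0$. Its coefficients may depend on $N$ but stay bounded. Polynomials vanishing at $0$ belong to the Cameron–Martin space of fractional Brownian motion on a bounded interval. So under that noise (3) has no consistent estimator. For the noise (2), the orders of the errors are as follows.

| Model and sampling | Least squares | Optimal |
|---|---|---|
| (1), regular | $N^{-1}$ | $N^{-(7-3H)}$ |
| (1), jittered or renewal | $N^{-1}$ | $N^{-(1+o(1))N}$ |
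| (3), any of the three | inconsistent | $N^{-3(p-H)}$ |

The last line has a simple reading. The jumps of $\Pi$ older than $R$ contribute a term of size $R^{H-p}$ to the coefficient of $t^p$ in $Z_t$. Thus $N$ observations are worth as much as removing all jumps of the last $N^3$ units of time, up to a constant factor.

Several classical ideas enter the proofs. Matching the zeros of a test function to the sign changes of a difference of distribution functions is the method of Chebyshev and Markov [13]. That an unknown jump time uses up one sample is familiar from signals with a finite rate of innovation [21]. The zeros are placed according to a constrained equilibrium measure in the sense of Rakhmanov [17]. Up to a change of variable it is the zero distribution of the Tricomi–Carlitz polynomials [9], written as a mixture of arcsine laws as in [14]. The lower bounds use integration by parts in the jump times [5].

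Section 2 defines the sampling schemes and the notation. Section 3 states and proves the theorems. The auxiliary lemmas are proved in three appendices.

## 2 Preliminaries

The times $0=\tau_0<\dots<\tau_N$ are observed and independent of $\Pi$. Besides regular sampling, $\tau_i=i/N$, we consider the two schemes of [1].

1. **Jittered sampling.** $\tau_i=(i+U_i)/N$, with $U_i$ independent and uniform on $[-1/2,1/2]$.
2. **Renewal process.** The gaps $\tau_i-\tau_{i-1}$ are independent and exponential with mean $1/N$.

Put $\gamma_i=N(\tau_i-\tau_{i-1})$. For each of the three schemes there is a constant $B\ge1$ such that, with probability tending to one,
$$\frac1N\sum_{i=1}^N\big(\gamma_i^2+\gamma_i^{-1/2}\big)\le B^2.\tag{D}$$
Our estimates are uniform over the times satisfying (D), so we may condition on them. By Cauchy–Schwarz, any $n$ gaps have total length at most $B\sqrt{n/N}$. In particular $\tau_N\le B$. By Jensen's inequality, $|\tau_i-\tau_j|\ge c(|i-j|/N)^3$. Hence any $n+1$ distinct sampling times $\sigma_0,\dots,\sigma_n$ satisfy
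$$\prod_{j\ne i}|\sigma_i-\sigma_j|\ge(cn/N)^{3n}\ge e^{-CN}.\tag{4}$$
The positive constants $c,C$ may depend on all fixed parameters, but not on $N$.

The process with intensity $\lambda$ has the law of $\lambda^{-d}Z_{\lambda t}$, where $Z$ has intensity one. We therefore take $\lambda=1$ in the proofs. Let $-T_1>-T_2>\cdots$ be the negative points of $\Pi$, let $s_l$ be its points in $(0,\tau_N]$, and set $D(T)=\#\{j:T_j\le T\}-T$. Integration by parts gives
$$Z_t=d\int_0^\infty\big[T^{d-1}-(T+t)^{d-1}\big]D(T)\,dT+\sum_l(t-s_l)_+^d-\frac{t^{d+1}}{d+1}.\tag{5}$$

Fix $\beta$ with $1/2<\beta<\min(0.7,1-d)$. Let $\mathcal T_K$ be the set of simple point configurations such that:

- $|D(T)|\le K(1+T)^\beta$ for all $T$;
- $\int_0^\infty|D(N^3x)|\min(1,x^{d-2})\,dx\le KN^{3/2}$;
- $T_1\ge1/K$, and the points $0$, $s_l$, $\tau_N$ are at least $1/K$ apart.

These sets increase with $K$, and $\mathbb P(\Pi\in\mathcal T_K)\to1$ as $K\to\infty$, uniformly in $N$. Formula (5) defines $Z$ for every configuration in $\mathcal T_K$. We call $\Pi$ *separated* if the $T_j\le N$ are at least $N^{-2}$ apart and each $s_l$ is at least $N^{-2}$ away from the sampling times. This has probability $1-O(1/N)$.

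For a signed measure $\mu=\sum_{i=0}^N\mu_i\delta_{\tau_i}$, write $\|\mu\|=\sum|\mu_i|$ and
$$\varphi_\mu(T)=\sum_i\mu_i(T+\tau_i)^d,\qquad\psi_\mu=\varphi_\mu',\qquad\Phi_\mu(s)=\sum_i\mu_i(\tau_i-s)_+^d .$$
We say that $\mu$ has *order* $k$ if it annihilates the polynomials of degree less than $k$. Vectors of $\mathbb R^N$ are regarded as functions on the sampling times that vanish at $\tau_0$.

Objects attached to a second configuration $\tilde\Pi$ carry a tilde. Put $\Delta=D-\tilde D$ and $J(t)=\sum(t-s_l)_+^d-\sum(t-\tilde s_l)_+^d$. If $\mu$ has order one, then
$$\mu(Z-\tilde Z)=-\int_0^\infty\psi_\mu\Delta\,dT+\mu(J).\tag{6}$$
The function $\Delta$ is integer valued, with jumps $\pm1$. We ignore its zero values when counting sign changes, and locate each sign change at the point where the new sign first appears.

## 3 Main results

Let $P_a^N$ be the law of the data. An estimator is *equivariant* if adding $\delta$ times the regression vector to the data adds $\delta$ to the estimate. The law of its error then does not depend on $a$. Define
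$$c_{p,H}=\binom{d}{p}\Gamma(p)\,\Gamma(p+1-2H),\qquad I_N=\frac{1}{2\lambda(p-H)\,c_{p,H}^2}\left(\frac{2N^3}{9\lambda}\right)^{2(p-H)}.$$

**Theorem 3.1.** *Consider model (3) with the noise (2), where $H$ and $\lambda$ are known. Let the times satisfy (D), or be jittered or renewal times. There is an equivariant estimator $\hat a_N$ such that, under $P^N_a$,*
$$\zeta_N:=\sqrt{I_N}\,(\hat a_N-a)\ \Longrightarrow\ \mathcal N(0,1),$$
*and, for every $v\in\mathbb R$,*
$$\log\frac{dP^N_{a+v/\sqrt{I_N}}}{dP_a^N}=v\zeta_N-\frac{v^2}2+o_P(1).$$

By the Hájek–Le Cam theorem [20, Chapter 8], $\hat a_N$ is asymptotically minimax for every bounded, continuous, symmetric loss that is nondecreasing on $[0,\infty)$.

**Theorem 3.2.** *Consider model (1) with the noise (2), where $H$ and $\lambda$ are known.*

*(a) For regular sampling, the conclusions of Theorem 3.1 hold with information $N^2I_N/4$, where $p=2$. The optimal error is thus of order $N^{-(7-3H)}$.*

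*(b) For jittered or renewal sampling, there is an equivariant estimator such that, for every $\varepsilon>0$,*
$$\mathbb P\big(|\hat a_N-a|\le N^{-(1-\varepsilon)N}\big)\to1 .$$
*Conversely, there is $C$ such that $d_{TV}(P_a^N,P^N_{a+\delta_N})\to0$ whenever $|\delta_N|\le(CN)^{-N}$.*

**Theorem 3.3.** *In the setting of Theorem 3.1, replace $\Pi(ds)-\lambda\,ds$ by a nonzero centered compound Poisson noise with known law and finite variance. The optimal error is still of order $N^{-3(p-H)}$. That is, $N^{3(p-H)}(\hat a_N-a)$ is tight for some equivariant estimator, and the Hellinger affinity of $P^N_a$ and $P^N_{a+vN^{-3(p-H)}}$ has lower limit at least $e^{-Cv^2}$.*

*Remark 1.* These theorems measure the information in exact data. The estimators are defined by a search over configurations, and the proofs use weights as large as $N^N$. We claim neither a practical algorithm nor stability under rounding, and we report no simulations. The infinite past in (2) is essential to the arguments.

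### Auxiliary lemmas

The first lemma shows that the functions $\psi_\mu$ behave like polynomials in $1/T$. It is a form of the total positivity of the kernel $(T+s)^{-\theta}$; compare [11, 13].

**Lemma 3.4.** *Take $n+1$ sampling times and numbers $z_1,\dots,z_r>0$, not necessarily distinct, with $r<n$. There is a unique $\mu$ of order $n-r$ on these times such that*
$$\psi_\mu(T)=\prod_{j=1}^r(T-z_j)\int(T+s)^{d-1-n}\,\nu(ds)$$
*for some probability measure $\nu$ on $[0,B]$. It satisfies $\|\mu\|\le(CN/n)^{3n}\prod_j(1+z_j)$.*

When $r=n-1$, this reads
$$\psi_\mu=T^{d-2}P\,\Theta,\qquad P(T)=\prod_j\Big(1-\frac{z_j}T\Big),\qquad\Theta(T)=\int\Big(1+\frac sT\Big)^{d-1-n}\nu(ds).\tag{7}$$

To place the zeros, we use the probability density
$$\rho(x)=\frac2{\pi x}\int_0^{\min(x,1/2)}\sqrt{\frac b{x-b}}\;db,\qquad x>0 .$$
For an integer $m$ and $L>0$, put
$$Q(T)=m\int_{T/L}^\infty\rho,\qquad q=Q^{-1},\qquad\kappa=\frac8{9\pi^2},\qquad R=\kappa m^2L,\qquad y=\sqrt{R/T}.$$

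**Lemma 3.5.** *(a) We have $|Q'|\le m/L$, with equality on $(0,L/2)$, and $Q(T)+T|Q'(T)|\le Cy$. The ratio $t^2q(t)/R$ is bounded above, is bounded away from zero when $t/m$ is bounded away from one, and tends to one locally uniformly as $m\to\infty$.*

*(b) Let $t_j\in[j-\frac34,j-\frac14]$ and $f_j(T)=|1-q(t_j)/T|$ for $1\le j\le m$. For an absolute constant $C_0$,*
$$\prod_{j:\,|t_j-Q(T)|\ge1/8}f_j(T)\ge(2+y)^{-C_0}\qquad\text{for all }T>0 .$$
*If $T\ge L/2$, the product of all the $f_j(T)$, or of all but one, is at most $(2+y)^{C_0}$.*

From now on, $M$ is a fixed integer with $2M>C_0+9$.

For an even function $G$, continuous on $\mathbb R$ and analytic near $0$, define
$$\phi_G(x)=-\int_x^\infty w^{d-2}G(w^{-1/2})\,dw,\qquad\Lambda_k(G)=\frac{G^{(2k-2)}(0)}{(2k-2)!\,(d-k)\binom dk},\qquad\Lambda=\Lambda_p .$$
The *profile* of a measure $\mu$ of order one is $G_\mu(y)=T^{2-d}\psi_\mu(T)$, where $T=R/y^2$. It extends analytically to $|y|^2<R/B$. Integrating, and then expanding at infinity, gives
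$$\varphi_\mu(Rx)=R^{d-1}\phi_{G_\mu}(x),\qquad\mu(t^k)=R^{k-1}\Lambda_k(G_\mu).\tag{8}$$

Let $\mathcal G$ be the space of even entire functions of exponential type at most $\pi$ that are real and of polynomial growth on $\mathbb R$. For a set $S$ of $M$ positive integers, put
$$G_S(y)=\frac{\cos\pi y}{\prod_{j\in S}\big(1-y^2/(j-\frac12)^2\big)} .$$
Finally, let
$$\mathcal I=\frac{(\pi/2)^{4(p-H)}}{2(p-H)c_{p,H}^2},\qquad\text{so that}\qquad I_N=\mathcal I\,(\kappa N^3)^{2(p-H)}.$$

**Lemma 3.6.** *Let $\varepsilon>0$.*

*(a) Some finite linear combination $G$ of the $G_S$ has $\Lambda(G)=1$ and $\int_0^\infty\phi_G^2$ within $\varepsilon$ of $1/\mathcal I$.*

*(b) There is a continuous $h$ with $\int_0^\infty h^2\le\mathcal I+\varepsilon$ and $\int_0^\infty h\phi_G=\Lambda(G)$ for all $G\in\mathcal G$. It is $O(x^{d-1})$ at infinity and $O(x^k)$ at zero for every $k$.*

The next lemma expresses that the data determine the recent jumps very accurately. Given $\eta\in(0,1/10)$, call $\mu$ *adapted* to $\Pi$ if:

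- $\mu$ has order $(1-\eta)N$;
- $\psi_\mu$ vanishes with multiplicity at least $\lceil N^{3\eta/4}\rceil$ at every $T_j\le2N^{1-\eta}$;
- $\Phi_\mu'$ vanishes with at least the same multiplicity at every $s_l$.

For $\Pi\in\mathcal T_K$, these are $(1-\eta+o(1))N$ linear conditions.

**Lemma 3.7.** *Fix $K$, $\eta$, and $c_0,\varepsilon>0$. The following hold for large $N$.*

*(a) A nonzero $\mu$ of order $(1-\eta)N$ has more than $(1-\eta)N$ weights with $|\mu_i|\ge e^{-CN}\|\mu\|$.*

*(b) Let $\Pi,\tilde\Pi\in\mathcal T_K$, with $\Pi$ separated. Suppose that, at the sampling times, $Z-\tilde Z$ is within $e^{-c_0N}$ of a polynomial of degree at most $p$. Then $|\mu(Z-\tilde Z)|\le N^{-(1-2\eta)N}\|\mu\|$ for every $\mu$ adapted to $\Pi$.*

*(c) Outside an event of probability $o(1)$, the following holds when $\Pi\in\mathcal T_K$. If $\tilde\Pi\in\mathcal T_K$ and $Z-\tilde Z$ equals such a polynomial at the sampling times, then $\max_i|J(\tau_i)|\le N^{-(1-\varepsilon)N}$.*

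The last lemma describes shifts that the data cannot detect. Let $V(T)=((T+\tau_i)^d-T^d)_{1\le i\le N}$ be the contribution of a jump at $-T$.

**Lemma 3.8.** *Fix $\varepsilon\in(0,1)$. There are $R\sim\kappa(1+\varepsilon)^4N^3$, a compactly supported intensity $\lambda_*\le1$ on $(0,\infty)$ with $\lambda_*\le1/2$ on $[N^2,\infty)$, and a family $\mathcal M_N$ of measures of order one, with these properties.*

*(a) Let $\Pi_*$ be Poisson with intensity $\lambda_*$, and $X_*=\int V\,d\Pi_*$. Uniformly in $w\in\mathbb R^N$,*
$$d_{TV}(X_*,X_*+w)\le o(1)+CR^{1/2-d}\sup_{\mu\in\mathcal M_N}|\mu(w)| .$$

*(b) Every $\mu\in\mathcal M_N$ has $\|\mu\|\le(CN)^N$.*

*(c) The profiles of these measures are uniformly bounded on each compact subset of $\mathbb C$ as $N\to\infty$. Their limit points lie in $\mathcal G$ and share a polynomial bound on $\mathbb R$.*

### Proof of Theorem 3.1

**The estimator.** Fix $\varepsilon\in(0,1)$ and $K$. Let $m$ be the largest even integer below $(1-\varepsilon)N$, and let $L=m$. For $G$ in the span of the $G_S$, put
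$$\xi_G(\Pi)=-R^{-1/2}\int_0^\infty\phi_G'(x)D(Rx)\,dx=R^{-1/2}\int_0^\infty\phi_G(T/R)\,dD(T).$$
Since $\phi_G$ is bounded and square integrable, $\xi_G(\Pi)\Rightarrow\mathcal N(0,\int\phi_G^2)$.

Call $(\tilde a,\tilde\Pi)$ an *explanation* if $\tilde\Pi\in\mathcal T_K$ and this pair produces exactly the observed data. Suppose that $\Pi\in\mathcal T_K$ and that the conclusion of Lemma 3.7(c) holds with $\varepsilon/2$. Write $u=R^{p-H}(\tilde a-a)$. We claim that for each fixed $S$, uniformly over explanations,
$$u\,\Lambda(G_S)=\xi_{G_S}(\Pi)-\xi_{G_S}(\tilde\Pi)+o(1+|u|).\tag{9}$$

Start from the product
$$P_S(T)=\prod_{j\le m,\ j\notin S}\Big(1-\frac{q(j-\frac12)}T\Big).$$
By Lemma 3.5, $P_S(R/y^2)\to G_S(y)$ locally uniformly on $\mathbb C$, and
$$|P_S(T)|\le C(1+y)^{C_0-2M}\qquad\text{for }T\ge m/2.\tag{10}$$
The zeros of $P_S$ in $(0,m/2)$ are the half-integers. We replace them by zeros that follow the sign of $\Delta$.

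Passing from one sign to the other takes two jumps of $\Delta$. Each configuration has $|I|+O(N^{0.7})$ points $T_j$ in an interval $I\subset(0,m/2)$. So $\Delta$ has at most $|I|+O(N^{0.7})$ sign changes in $I$. Put a simple zero at every sign change in $(0,m/2)$. Divide $(0,m/2)$ into $\lceil N^{0.1}\rceil$ equal intervals, and add double zeros until each such interval $I$ holds $|I|+O(N^{0.7})$ zeros. The counting functions of the old and new zeros then differ by $O(N^{0.9})$. Finally, multiply by $(1-m/(2T))^\ell$, where $\ell$ is $\lceil N^{0.95}\rceil$ or the next integer.

The resulting product $P$ has $m+o(N)$ factors and three properties.

1. $P\Delta$ has constant sign on $(0,m/2)$, and the two choices of $\ell$ give opposite signs.
2. $|P|\le|P_S|$ on $(m/2,\infty)$. Indeed, $z\mapsto-\log(1-z/T)$ increases on $[0,m/2]$, so replacing the zeros costs a factor of at most $(1-m/(2T))^{-CN^{0.9}}$.
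3. $P(R/y^2)\to G_S(y)$ locally uniformly on $\mathbb C$, because the zeros added or removed sum to $O(N^2)=o(R)$.

Let $\mu$ be the measure in (7) for this $P$. We have $0<\Theta\le1$ on $(0,\infty)$, and $\Theta(R/y^2)\to1$ locally uniformly on $\mathbb C$. Hence (8) gives
$$\mu(g)=R^{p-1}\big(\Lambda(G_S)+o(1)\big).$$
Together with (10), these facts also give, uniformly in $x>0$,
$$\big|\phi_{G_\mu}'(x)\,\mathbf 1_{\{Rx>m/2\}}-\phi_{G_S}'(x)\big|\le o(1)\min(1,x^{d-2}).$$
The $j$-th largest of the retained zeros is at most $CN^3/j^2$, and the new zeros are at most $N$. By Lemma 3.4 and Stirling's formula, $\|\mu\|\le N^{(1-\varepsilon+o(1))N}$. So $\mu(J)$ is smaller than every power of $N$.

Apply $\mu$ to $(\tilde a-a)g=Z-\tilde Z$. Using (6) and the second condition defining $\mathcal T_K$, we get
$$u\big(\Lambda(G_S)+o(1)\big)=\xi_{G_S}(\Pi)-\xi_{G_S}(\tilde\Pi)-R^{1/2-d}\int_0^{m/2}\psi_\mu\Delta\,dT+o(1).$$
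The integral is nonnegative for one choice of $\ell$ and nonpositive for the other. The two resulting inequalities prove (9).

By linearity, (9) holds for the function $G$ of Lemma 3.6(a). Since $\xi_G$ is bounded on $\mathcal T_K$, it follows that $u$ is bounded. Define
$$\hat a=\sup\big\{\tilde a+R^{H-p}\xi_G(\tilde\Pi):\ (\tilde a,\tilde\Pi)\text{ is an explanation}\big\},$$
and use least squares if this is not finite. The estimator is equivariant, and it is universally measurable as a supremum over sections of a Borel set. By (9),
$$R^{p-H}(\hat a-a)=\xi_G(\Pi)+o(1)$$
with probability at least $\mathbb P(\Pi\in\mathcal T_K)-o(1)$. Letting $K\to\infty$ and $\varepsilon\to0$ slowly enough with $N$ gives $\zeta_N\Rightarrow\mathcal N(0,1)$.

**The lower bound.** Let $\mathcal A(P,P')=\int\sqrt{dP\,dP'}$. We show that
$$\liminf_N\mathcal A\big(P^N_a,P^N_{a+v/\sqrt{I_N}}\big)\ge e^{-v^2/8}.\tag{11}$$
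We may take $a=0$. Now let $R$ be as in Lemma 3.8, and write $v/\sqrt{I_N}=uR^{H-p}$. Then $u\to v\,\mathcal I^{-1/2}(1+\varepsilon)^{4(p-H)}$. Take $h$ from Lemma 3.6(b), and put $h_A=h\mathbf 1_{[1/A,A]}$.

Let $P'$ be the law of the data when $a=0$ and the $T_j$ have intensity $1+uR^{-1/2}h_A(T/R)$, the compensator being unchanged. Passing to a statistic cannot decrease the affinity. The formula for the affinity of two Poisson laws therefore gives
$$\mathcal A(P_0^N,P')\ge\exp\Big(-\frac R2\int\big(\sqrt{1+uR^{-1/2}h_A}-1\big)^2dx\Big)\ge e^{-u^2(\mathcal I+\varepsilon)/8}-o(1).\tag{12}$$

Next we compare $P'$ with $P^N_{uR^{H-p}}$. For large $N$, the original and modified point processes can be written as $\Pi_0+\Pi_*+\Pi_-$ and $\Pi_0+\Pi_*+\Pi_+$. The four parts are independent, and $\Pi_\pm$ has intensity $R^{-1/2}(uh_A)_\pm(T/R)$. Given $\Pi_0$ and $\Pi_\pm$, both data vectors are translates of $X_*$, and they differ by
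$$w=\int V\,d(\Pi_+-\Pi_-)-uR^{H-p}g .$$
By (8) and Lemma 3.8(c), uniformly over $\mu\in\mathcal M_N$,
$$\begin{aligned}R^{1/2-d}\mu(w)&=R^{-1/2}\int\phi_{G_\mu}(T/R)\,d(\Pi_+-\Pi_-)-u\Lambda(G_\mu)+o(1)\\&=u\Big(\int h_A\phi_{G_\mu}-\Lambda(G_\mu)\Big)+o_P(1).\end{aligned}$$
The law of large numbers is uniform here because the $\phi_{G_\mu}$ are bounded and equicontinuous on $[1/A,A]$.

The last bracket is continuous under locally uniform convergence of the profile. At a limit point $G$ it equals $\int(h_A-h)\phi_G$. This tends to zero as $A\to\infty$, uniformly in $G$, since $|\phi_G(x)|\le Cx^{d-1}(1+1/x)^C$. Lemma 3.8(a) now gives
$$\lim_{A\to\infty}\limsup_N d_{TV}\big(P',P^N_{uR^{H-p}}\big)=0 .$$
Changing one argument of $\mathcal A$ changes its value by at most $\sqrt{2d_{TV}}$. So (11) follows from (12) on letting $A\to\infty$ and then $\varepsilon\to0$.

**The likelihood expansion.** Let $\mathcal L_N$ be the likelihood ratio in the theorem, and let $(\mathcal L,\zeta)$ be a subsequential limit in law of $(\mathcal L_N,\zeta_N)$ under $P_a^N$. By equivariance, $\zeta_N\Rightarrow\mathcal N(v,1)$ under the alternative. Fatou's lemma gives $\mathbb E[\mathcal L\mid\zeta]\le e^{v\zeta-v^2/2}$. The variables $\sqrt{\mathcal L_N}$ are uniformly integrable, so (11) and Jensen's inequality yield
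$$e^{-v^2/8}\le\mathbb E\sqrt{\mathcal L}\le\mathbb E\sqrt{\mathbb E[\mathcal L\mid\zeta]}\le e^{-v^2/8}.$$
Equality throughout forces $\mathcal L=e^{v\zeta-v^2/2}$. ∎

### Proof of Theorem 3.2

The partial sums of the data are $ag_i+Z_{\tau_i}$, where $g_i=\tau_1+\dots+\tau_i$.

**Regular sampling case.** Here $g_i=\frac N2(\tau_i^2+\tau_i/N)$. Apply Theorem 3.1 with $p=2$ to the parameter $aN/2$.

**Jittered and renewal sampling cases.** Under (D) we have $|g_i|\le BN$. The noise is $X_*$ plus an independent vector, so the converse statement follows from Lemma 3.8(a) and (b).

For the estimator, take the smallest integer $K$ for which an explanation exists, and let $\hat a_N$ be the supremum of the corresponding $\tilde a$, with the same default as before. Since the sets $\mathcal T_K$ increase, it suffices to fix $K$, assume $\Pi\in\mathcal T_K$, and bound $\delta=\tilde a-a$ over all explanations in $\mathcal T_K$. Each satisfies $\delta g=Z-\tilde Z$.

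Let $O$ be a deterministic set of odd indices below $N$. Let $\mu$ be supported on the other times, and be a function of those times and of $\Pi$. Given these variables, the $\tau_i$ with $i\in O$ are independent and uniform on intervals, in both schemes. Under (D) these intervals have length at least $cN^{-3}$. The coefficient of $\tau_i$ in $\mu(g)$ is $\sum_{k>i}\mu_k$. If $j-1$ and $j+1$ lie in $O$, their coefficients differ by $\mu_j$. Therefore, with probability tending to one,
$$|\mu(g)|\ge N^{-4}\max\{|\mu_j|:\ j-1,\,j+1\in O\}.\tag{13}$$

We use (13) twice. First take $n=\lfloor cN\rfloor$, with $c$ so small that $\tau_{2n+3}\le1/(4K)$. Let $O=\{1,3,\dots,2n+3\}$, and let $\mu\neq0$ have order $n$ on $\tau_2,\tau_4,\dots,\tau_{2n+2}$. On $[0,1/(4K)]$, the function $Z-\tilde Z$ agrees with the integral in (5) with $\Delta$ in place of $D$. That integral is analytic and bounded in $|t|\le1/(2K)$. Taylor's formula gives $|\mu(Z-\tilde Z)|\le C2^{-n}\|\mu\|$. By (13), $\max_i|\delta g_i|\le e^{-c_0N}$ for some $c_0>0$. So Lemma 3.7(b) applies, with the zero polynomial.

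Now let $O$ consist of the first $\lceil2\eta N/3\rceil$ odd indices. The remaining times are numerous enough to carry a nonzero measure $\mu$ adapted to $\Pi$. At most $(1-4\eta/3)N+2$ of them fail to have both neighbours in $O$. By Lemma 3.7(a) and (13), $|\mu(g)|\ge e^{-CN}\|\mu\|$. Lemma 3.7(b) then gives $|\delta|\le e^{CN}N^{-(1-2\eta)N}$, and $\eta$ is arbitrary. ∎

### Proof of Theorem 3.3

Let $D$ be the centered sum of the past jump sizes. In the definition of $\mathcal T_K$, impose the first condition also on the centered counting function. Then $\Delta$ has at most $2|I|+O(N^{0.7})$ sign changes in an interval $I\subset(0,N)$.

Repeat the proof of (9) with $L=m/2$, so that the zeros to be replaced have density two on $(0,L/2)$. Take $m\sim cN$, with $c$ so small that the first $2m$ times precede $1/K$, and support $\mu$ on these times. Then $\mu(J)=0$, so Lemma 3.7 is not needed. We obtain $|\tilde a-a|\le C_KN^{-3(p-H)}$ for all explanations when $\Pi\in\mathcal T_K$. Choosing the smallest $K$, as in the previous proof, gives tightness.

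For the lower bound, choose a compact interval of jump sizes that has positive probability and excludes zero. The other jumps add independent noise and may be revealed. Rescale time so that the chosen jumps have intensity one. In the proof of Lemma 3.8, condition also on the jump sizes. This only divides each $v_k$ there by a number bounded away from zero. The proof of (11) then applies, with the change of intensity divided by the mean size of the chosen jumps. ∎

## 4 Appendix: Proofs of Lemmas 3.4, 3.5 and 3.6

**Proof of Lemma 3.4.** For a signed measure $\mathfrak m$ on $[0,B]$ and $\theta>0$, put $F(T)=\int(T+s)^{-\theta}\mathfrak m(ds)$. If $\mathfrak m$ has mass zero, then
$$F(T)=\theta\int_0^B(T+s)^{-\theta-1}\,\mathfrak m([0,s])\,ds .$$
If instead $F(z)=0$ for some $z>0$, put $\mathfrak m_z(ds)=(z+s)^{-\theta}\mathfrak m(ds)$. Integrating $((z+s)/(T+s))^\theta$ by parts against $\mathfrak m_z$ gives
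$$F(T)=-\theta\,(T-z)\int_0^B(T+s)^{-\theta-1}(z+s)^{\theta-1}\,\mathfrak m_z([0,s])\,ds .$$
In both cases the distribution function starts and ends at zero. So the new measure has at least one sign change fewer than $\mathfrak m$, and it is nonzero if $\mathfrak m$ is. In particular,
$$F\text{ has at most }n\text{ positive zeros if }\mathfrak m\ne0\text{ is supported on }n+1\text{ points.}\tag{14}$$

Choose $\mu\ne0$ satisfying the $n-r$ moment conditions and the $r$ vanishing conditions. It has at most $n$ sign changes. Apply the first step $n-r$ times and the second $r$ times. This gives the representation with a nonzero measure of one sign. Its mass is a linear function of $\mu$ that vanishes at no nonzero solution. So the solutions form a line, and we normalize.

On the circle $|T|=2B$, the function $T^{1-d}\psi_\mu(T)$ is bounded by $C^n\prod(1+z_j)$. Its Laurent coefficients are $d\binom{d-1}k\mu(t^k)$, so $|\mu(t^k)|\le C^n\prod(1+z_j)$ for $k\le n$. Apply $\mu$ to the Lagrange polynomials of its support and use (4). ∎

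**Proof of Lemma 3.5.** From the definition, $\rho=1$ on $(0,1/2]$, $0<\rho\le1$, and $\rho(x)\sim\frac12\sqrt\kappa\,x^{-3/2}$ at infinity. This gives (a).

The density $\rho$ is the average over $b\in(0,1/2)$ of the densities $\sqrt b/(\pi x\sqrt{x-b})$ on $(b,\infty)$. Each is the law of the reciprocal of an arcsine variable $W$ on $[0,1/b]$. The function $w\mapsto\mathbb E\log|W-w|$ is constant on $[0,1/b]$ and larger outside it. Hence
$$U(x):=\int\log|1-z/x|\,\rho(z)\,dz$$
is nonnegative, and it vanishes for $x\ge1/2$.

Fix $T$, and put $f(t)=\log|1-q(t)/T|$ and $t_*=Q(T)$. Then $\int_0^mf=mU(T/L)$, and $f$ is monotone on each side of $t_*$. By (a),
$$\min\big(\tfrac12,\ c|t-t_*|/y\big)\le e^{f(t)}\le1+Cy^2/t^2.\tag{15}$$
Consider the cells $[j-1,j]$ at distance at least one from $0$ and $t_*$. Over these cells, $\sum|f(t_j)-\int_{j-1}^jf|$ is at most the variation of $f$, which is $O(\log(2+y))$. There are boundedly many other cells. By (15), their integrals satisfy the same bound, as do their values $f(t_j)$ when $|t_j-t_*|\ge1/8$. Thus
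$$\sum_{|t_j-t_*|\ge1/8}f(t_j)=mU(T/L)+O(\log(2+y)).$$
By (15), restoring an omitted term or deleting a retained one increases the sum by at most $C\log(2+y)$. This proves (b). ∎

**Proof of Lemma 3.6.** Write $\phi_G(x)=x^{d-1}F(x^{-1/2})$. Then
$$F(y)=-2\int_0^1r^{1-2d}G(ry)\,dr,\qquad G=(d-1)F-\tfrac12yF',$$
and $F\in\mathcal G$ whenever $G\in\mathcal G$. With $\alpha=1-2H\in(-1,0)$, we have $\int\phi_G^2=2\int_0^\infty F^2y^{2\alpha+1}dy$.

Consider the Hankel transform
$$\mathcal HF(k)=\int_0^\infty F(y)\,(ky)^{-\alpha}J_\alpha(ky)\,y^{2\alpha+1}dy,$$
where $J_\alpha$ is the Bessel function. For $\alpha>-1$ it is an involution of the even Schwartz functions and an isometry of $L^2(y^{2\alpha+1}dy)$. By its Paley–Wiener theorem [8, 10], such a function is entire of type at most $b$ exactly when $\mathcal HF$ vanishes on $(b,\infty)$. The power series of $J_\alpha$ gives, for Schwartz $F$,
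$$\Lambda(G)=A_0\int_0^\infty\mathcal HF(k)\,k^{2p-2}\,k^{2\alpha+1}dk,\qquad A_0=\frac{(-1)^{p-1}}{2^{2p-2+\alpha}\,c_{p,H}} .$$
Note that $\frac12A_0^2\int_0^\pi k^{4(p-H)-1}dk=\mathcal I$.

For (b), take a smooth even cutoff $0\le\chi\le1$ that equals one near $[-\pi,\pi]$ and has slightly larger support. Put $F_*=\frac12A_0\mathcal H[k^{2p-2}\chi]$ and $h(x)=x^{d-1}F_*(x^{-1/2})$. The isometry gives the bound on $\int h^2$. It also gives the reproducing identity for Schwartz $F$ of type up to slightly more than $\pi$. For general $F\in\mathcal G$, apply the identity to $F(y)F_0(\delta y)$, where $F_0$ is an even Schwartz function of type one with $F_0(0)=1$, and let $\delta\to0$.

For (a), let $\chi$ instead be supported in $(-\pi,\pi)$ and close to the indicator of that interval. Take $F=\mathcal H[k^{2p-2}\chi]$. Then $\Lambda(G)^2/\int\phi_G^2$ is close to $\mathcal I$, and $G$ is a Schwartz function of type less than $\pi$. With $t_j=j-\frac12$, the residue theorem gives
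$$\frac{G(y)}{\cos\pi y}=\sum_{j\ge1}\frac{b_j}{y^2-t_j^2},$$
where the $b_j$ decrease rapidly. The same expansion for $y^{2k+2}G$, evaluated at zero, gives $\sum b_jt_j^{2k}=0$ for all $k\ge0$.

Truncate the series, and change its first $M-1$ coefficients by $o(1)$ so as to restore these relations for $k\le M-2$. The result is a rational function of $y^2$ that is $O(y^{-2M})$. By a dimension count, it is a combination of reciprocals of products of $M$ consecutive factors $y^2-t_j^2$. Its product $G_n$ with $\cos\pi y$ is therefore a combination of the $G_S$.

We have $G_n\to G$ uniformly on $\mathbb R$ and locally uniformly on $\mathbb C$. By the relations for $k=0,1$, multiplying either series by $y^4$ amounts to multiplying its coefficients by $t_j^4$. So $(1+y^4)(G_n-G)\to0$ uniformly on $\mathbb R$. Hence $\Lambda(G_n)\to\Lambda(G)$ and $\phi_{G_n}\to\phi_G$ in $L^2$. It remains to normalize. ∎

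## 5 Appendix: Proof of Lemma 3.7

**Part (a).** Suppose that at most $(1-\eta)N$ weights are that large. Take the monic polynomial whose zeros are their locations, except that of the largest weight. It is annihilated by $\mu$. By (4),
$$e^{-C_1N}\frac{\|\mu\|}{N+1}\le(N+1)B^Ne^{-CN}\|\mu\|,$$
with $C_1$ independent of $C$. This is false for large $C$.

For the next three steps, assume the hypotheses of (b), and call the polynomial $\mathfrak p$. Put
$$T_0=N^{1-\eta},\qquad n=\lceil N^{1-\eta/2}\rceil,\qquad\vartheta=e^{-n/100}.$$

**Location of the past jumps.** We show that $\Delta(T)=0$ whenever $T\le T_0$ is farther than $\vartheta$ from all $T_j$, $j\geq1$.

Let $z_1,\dots,z_r$ be the sign changes of $\Delta$ in $(0,8T_0)$, so that $r\le CT_0$. Apply Lemma 3.4 with these zeros and the times $\tau_0,\dots,\tau_n$. These times precede $1/K$, so $\mu(J)=0$. Also $\mu(\mathfrak p)=0$ and $\|\mu\|\le e^{o(N)}$. By (6), $|\int\psi_\mu\Delta|\le e^{-c_0N/2}$.

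The integrand has constant sign on $(0,8T_0)$, and the integral over $(8T_0,\infty)$ is at most $C(8T_0)^{r-n+1}$ in absolute value. For $T\le2T_0$, the integral against $\nu$ in Lemma 3.4 is at least $(4T_0)^{-n-1}$. Therefore
$$\int_0^{2T_0}\prod_j|T-z_j|\;|\Delta(T)|\,dT\le2^{-n}N^{CT_0}.\tag{16}$$

Suppose the assertion fails at $T$. Since $\Delta$ is nonincreasing between the $T_j$, we have $|\Delta|\ge1$ on $[T-\vartheta,T]$ or on $[T,T+\vartheta]$. Every second sign change occurs at some $T_j$. As $\Pi$ is separated, at most five of the $z_j$ lie within $N^{-2}/2$ of $T$. The left side of (16) is then at least $c\,\vartheta^6N^{-CT_0}$. This is impossible, because $T_0\log N=o(n)$.

**Location of the jumps in the window.** The polynomial $\mathfrak p$ is bounded at the sampling times, so its coefficients are bounded. The function
$$f(t)=d\int_0^\infty\big[T^{d-1}-(T+t)^{d-1}\big]\Delta(T)\,dT-\mathfrak p(t)$$
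is thus analytic and bounded in the disc $|t-B|<B$. It satisfies $|f+J|\le e^{-c_0N}$ at the sampling times.

There are at least $cN$ sampling times in $[1/(2K),1/K)$, where $J=0$. Interpolate $f$ by a polynomial at $\lfloor c'N\rfloor$ of them. By (4), for small $c'$ the interpolant is at most $e^{-c_0N/2}$ in the disc. Subtract it from $f$ and divide by the Blaschke product of these points. The maximum principle gives $|f|\le Ce^{-cN}$ on $[1/(2K),B]$. Hence $J$ is exponentially small at all sampling times.

Let $s$ be the first point of either configuration in the window. Choose a sampling time $\tau$ in $[s+1/(4K),s+1/(2K)]$. Then $|J(\tau)|=(\tau-s)^d-(\tau-s')_+^d$, where $s'$ is the first point of the other configuration, or $+\infty$ if there is none. So $|s-s'|$ is exponentially small. Remove this pair and repeat, at most $KB$ times. This matches the points of the two configurations, with $|s_l-\tilde s_l|\le\vartheta$.

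**Part (b).** We estimate the terms of (6). Since $\mu$ has order $(1-\eta)N$, Taylor's formula gives
$$|\psi_\mu(T)|\le C\|\mu\|\,T^{d-1}(B/T)^{(1-\eta)N}\qquad(T\ge T_0).$$
This range contributes $o(N^{-(1-2\eta)N})\|\mu\|$.

The remaining terms involve only $\psi_\mu$ within $\vartheta$ of some $T_j\le 2T_0$, and $\Phi_\mu'$ within $\vartheta$ of some $s_l$. Each function is analytic and bounded by $N^C\|\mu\|$ in a disc of radius $N^{-2}/2$ about that point. By Schwarz's lemma, these terms contribute at most
$$N^C(2N^2\vartheta)^{N^{3\eta/4}}\|\mu\|\le e^{-cN^{1+\eta/4}}\|\mu\| .$$
This proves (b).

**Part (c).** We first show that, for large $N$ and every nonzero $\mu$ of order $(1-\eta)N$, the set
$$\mathcal B_\mu=\big\{s\in(0,\tau_N):\ |\Phi_\mu'(s)|\le N^{-\eta N}\|\mu\|\big\}$$
has measure at most $C\sqrt\eta$, with $C$ independent of $\eta$.

Discard the last cell, and each cell $(\tau_{i-1},\tau_i)$ for which $|\mu_i|<e^{-CN}\|\mu\|$, $\gamma_{i+1}<\eta^2$ or $\gamma_i>1/\eta$. By (a) and (D), the discarded cells have total length $O(\sqrt\eta)$. In a remaining cell, put $N(\tau_i-s)=e^w$. Then $\Phi'_\mu(s)=-dN^{1-d}f(w)$, where
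$$f(w)=\mu_ie^{(d-1)w}+\sum_{j>i}\mu_j\big(e^w+N(\tau_j-\tau_i)\big)^{d-1}.$$
This function is analytic in the fixed domain $\{|\operatorname{Im}w|<\pi\}\cup\{\operatorname{Re}w<\log\eta^2\}$, and it is $O(\|\mu\|)$ on compact subsets. The sum over $j>i$ takes the same value at the two points $\log(\eta^2/2)\pm\pi\sqrt{-1}$, while the first term does not. So $|f|\ge c|\mu_i|$ at one of them.

We use Cartan's estimate [15, Lecture 11]. Suppose $F$ is analytic with $|F|\le1$ on $|z|\le2er$, and $|F(0)|\ge e^{-A}$. Then $|F|\ge e^{-C_\theta A}$ on $|z|\le r$, outside discs whose radii sum to at most $\theta r$. Apply this along a chain of discs whose number depends only on $\eta$. It gives $|f(w)|\ge e^{-C_\eta N}\|\mu\|$ for all $e^w\in[\eta,1/\eta]$ outside a set of length $\eta$. So each remaining cell contributes at most $2\eta/N$ to $\mathcal B_\mu$, which proves the bound.

By (14), $\Phi_\mu''$ either vanishes identically in a given cell or has at most $N$ zeros there. So $\mathcal B_\mu$ has $O(N^2)$ components, and its $\vartheta$-neighbourhood $\mathcal B_\mu^+$ also has measure $O(\sqrt\eta)$.

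For each configuration, choose measurably a nonzero adapted measure, when one exists. Let $\mu^l$ be the choice for $\Pi$ with the point $s_l$ removed. By Mecke's formula, the expected number of $l$ with $s_l\in\mathcal B^+_{\mu^l}$ is $O(\sqrt\eta)$.

Suppose there is no such $l$, and that $\Pi\in\mathcal T_K$ is separated. For $\tilde\Pi$ as in (c), we have $\mu^l(Z-\tilde Z)=0$. The proof of (b) bounds every term of (6) except the one coming from $s_l$. Thus
$$|\Phi_{\mu^l}(s_l)-\Phi_{\mu^l}(\tilde s_l)|\le N^{-(1-2\eta)N}\|\mu^l\| .$$
The mean value theorem gives $|s_l-\tilde s_l|\le N^{-(1-3\eta)N}$, and hence $\max_i|J(\tau_i)|\le N^{-(1-4\eta)N}$. The exceptional probability is $O(\sqrt\eta)+o(1)$. Since $\eta\le\varepsilon/4$ is arbitrary, (c) follows. ∎

## 6 Appendix: Proof of Lemma 3.8

Take $m=\lceil(1+\varepsilon)N\rceil$ and $L=(1+\varepsilon)m$, so that $|Q'|\le1/(1+\varepsilon)$. We will produce any shift $w$ by moving $N$ points of $\Pi_*$, one in each of $N$ windows $W_k$, $-M<k\le N-M$. Write $\bar k=\max(k,1)$ and $k_0=\lfloor N^{0.9}\rfloor$.

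**The windows.** Let $\omega\le1$ be the square of a smooth function with compact support in $(0,1)$. Choose $\int\omega$ close enough to one, and $b>0$ small enough, that
$$1-e^{-b\int\omega}>\frac b{1+\varepsilon/2}.$$

For $k\le0$, the windows are the images under $q$ of $M$ fixed disjoint closed subintervals of $[1/16,1/8]$. For $1\le k\le k_0$, put $W_k=q([k-\frac34,k-\frac14])$. On each of these windows, let $\lambda_*$ be $\omega/2$, stretched to the window. By Lemma 3.5(a), $|W_k|\ge cR/\bar k^3\ge cN^{0.3}$. So, with probability tending to one, each contains $n_k\ge c|W_k|$ points of $\Pi_*$.

Split the remaining indices into consecutive groups $(k',k'']$ of size between $N^{0.1}$ and $3N^{0.1}$. The interval $q([k',k''])$ has length at least $(1+\varepsilon)(k''-k')$. Divide it into cells of length $b$, discarding the remainder. On each cell, let $\lambda_*$ be $\omega$, stretched to the cell. With probability tending to one, every group has at least $k''-k'$ occupied cells. Choose that many as its windows. All these cells lie below $CN^{1.2}$.

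Condition on the numbers of points in all windows and cells, assuming the events above, and on the points outside the chosen windows. The points in the windows are then independent. Those in $W_k$ have a density $\omega_k$ with $\int\omega_k'^2/\omega_k\le C|W_k|^{-2}$.

Let $(z_k)$ be any tuple with $z_k$ in the support of $\omega_k$. Then $z_k\asymp R/\bar k^2$. Let $\mu^k$ be the measure of Lemma 3.4 on all $N+1$ times, with the zeros $z_j$, $j\ne k$. Write $\psi_{\mu^k}=\psi_k=T^{d-2}P_k\Theta_k$, as in (7). Let $\mathcal M_N$ consist of all measures that can be obtained in this way.

**Parts (b) and (c).** Part (b) follows from Lemma 3.4 and Stirling's formula.

Since $z_j/R\le C/\bar j^2$, the profiles are locally uniformly bounded. Their limit points are products of factors $1-y^2/t_j^2$, with at most one factor omitted. Here $t_j\in[j-\frac34,j-\frac14]$ for $j\ge1$, and $M$ further values lie in $[1/16,1/8]$. Comparison with the product for $\sinh\pi|y|$ shows that the type is at most $\pi$. Letting $m\to\infty$ in Lemma 3.5(b) gives the common polynomial bound on $\mathbb R$.

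**Estimates at the nodes.** We claim that
$$|P_k(z_k)|\ge c\,\bar k^{2M-C_0},\qquad\Big|\frac{z_k\psi_k'(z_k)}{\psi_k(z_k)}\Big|\le C\bar k^4.\tag{17}$$
Apply Lemma 3.5(b) at $T=z_k$, with the zeros $z_j$ for $1\le j\le k_0$ and $q(j-\frac12)$ for $k_0<j\le m$. The product there is at least $c\,\bar k^{-C_0}$. Three changes turn it into $|P_k(z_k)|$.

1. Remove the factors with $j>N-M$. Their zeros all lie below $z_k$, and at least $cN$ of them exceed $cN$. This multiplies the product by at least $\exp(cN^2/z_k)\ge\exp(c\bar k^2/N)$.
2. Replace $q(j-\frac12)$ by $z_j$ for $k_0<j\le N-M$, omitting $j=k$. Each zero stays in the interval of its group, and $\log|1-z/z_k|$ is monotone on each side of $z_k$. Distinct nodes are at least $c$ apart, so every logarithm involved is $O(\log N)$. The logarithm of the product therefore changes by $O(N^{0.1}\log N)$. For $k\ge N^{0.6}$, this is absorbed by the gain in the first change. For $k<N^{0.6}$, monotonicity gives the better bound $CN^{0.1}q(k_0)/z_k=O(1)$.
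3. Insert the factors with $j\le0$, $j\ne k$. This multiplies the product by at least $c\,\bar k^{2M}$.

This proves the first estimate in (17). Since $z_k\ge cN$, we have $\Theta_k(z_k)\ge c$ and $|z_k\Theta_k'(z_k)/\Theta_k(z_k)|\le C$. Moreover $|z_j/z_k-1|\ge c\bar k^{-2}$ for $j\ne k$. This follows from (15) when $k\le k_0$, and from $z_k\le CN^{1.2}$ otherwise. Hence
$$\Big|\frac{z_kP_k'(z_k)}{P_k(z_k)}\Big|\le\sum_{j\ne k}\frac{z_j}{|z_j-z_k|}\le C\bar k^2\,\frac R{z_k}\le C\bar k^4,$$
which gives the second estimate.

**Part (a).** Since $\mu^k(V'(z_j))=\psi_k(z_j)$ vanishes exactly when $j\ne k$, the vectors $V'(z_k)$ form a basis of $\mathbb R^N$, and
$$w=\sum_kv_kV'(z_k),\qquad v_k=\frac{\mu^k(w)}{\psi_k(z_k)} .$$
Put $[w]=\sup_{\mu\in\mathcal M_N}|\mu(w)|$. The measure $\mu^k$ does not depend on $z_k$. So (17) gives
$$|v_k|\le C[w]\,R^{2-d}\,\bar k^{C_0-2M},\qquad|\partial_{z_k}v_k|\le C\bar k^4|v_k|/z_k .$$

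Now take for $z_k$ one labelled point of $\Pi_*$ in each window. For a smooth compactly supported $f$, integration by parts gives
$$\mathbb E\,\partial_wf(X_*)=-\mathbb E\Big[f(X_*)\sum_kS_k\Big],\qquad S_k=\frac{\partial_{z_k}(v_k\omega_k)}{\omega_k}.$$
Average this identity over all choices of the labels. Given the points in the other windows and the labels chosen there, the $n_k$ versions of $S_k$ are independent and centered. So the average of $S_k$ has $L^2$ norm at most
$$\frac{C\sup|v_k|}{\sqrt{n_k}}\Big(\frac1{|W_k|}+\frac{\bar k^6}R\Big)\le C\sup|v_k|\;\bar k^8R^{-3/2}.$$
For $k\le k_0$, the last step uses $n_k\ge c|W_k|\ge cR/\bar k^3$. For $k>k_0$, it uses $n_k\ge1$, $k^3\le CR$ and $R^{3/2}\le Ck^5$.

Since $2M>C_0+9$, summing over $k$ yields
$$|\mathbb E\,\partial_wf(X_*)|\le CR^{1/2-d}\,[w]\,\|f\|_\infty .$$
Apply this to $f(\cdot+tw)$ and integrate over $t\in[0,1]$. This bounds the conditional total variation distance. The events excluded by the conditioning have probability $o(1)$ and do not depend on $w$. ∎
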